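# A FETI–DP algorithm for mortar contact problems with a rate of convergence independent of H/h

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine the FETI–DP method with an overlapping splitting of the Lagrange multipliers and a coarse problem for the resultant contact forces. The model problem is the coercive frictionless contact of two squares or cubes, for the Laplacian or linear elasticity, discretized by lowest order elements and biorthogonal mortar conditions. We assume that low order face moments are primal and that the nonmortar body is not the stiffer one. Every iteration then reduces the error in the dual energy by a fixed factor, from any feasible initial guess. The factor is independent of the number of subdomains, of $H/h$, and of the contact set. The two meshes must be shape regular, but may be graded and unrelated. An iteration requires one product with the FETI–DP operator, one coarse quadratic program, and local problems, $O(\log(2/H))$ of them on each contact patch. We also show that the bound $C(H/h)^2$ stated by Dostál, Horák and Stefanica for the unpreconditioned operator cannot hold uniformly in $H$.

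*MSC:* 65N30, 65N55, 65K15

*Keywords:* Coercive variational inequalities; FETI–DP algorithms; Mortar finite elements; Constraint decomposition

## 1. Introduction

FETI methods split a domain into subdomains of diameter $H$ and restore continuity by Lagrange multipliers. In the dual-primal variant, FETI–DP [1], a few continuity conditions are kept throughout the iteration. For linear problems with mesh size $h$, the Dirichlet preconditioner and suitable primal constraints give condition numbers of order $(1+\log(H/h))^2$ [2,3]. Similar bounds hold for mortar discretizations [4].

For contact problems, duality turns non-penetration into simple bounds on the multipliers. These bounds are easy to handle in the Euclidean metric, for example by the MPRGP algorithm [5], but a general preconditioner destroys their simple form. The theory of Total FETI for contact [6,7], including its mortar version [8], therefore gives iteration bounds that depend on $H/h$. J. Lee [9] obtained polylogarithmic estimates for the linear problems inside an active set method. They do not bound the number of active set changes.

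Our starting point is the work of Dostál, Horák and Stefanica [10], who combined FETI–DP with biorthogonal mortar conditions [11] for two membranes with comparable mesh sizes. Their Theorem 1 states that the dual operator has condition number at most $C(H/h)^2$. They deduce a uniform rate of convergence under the restriction that $H/h$ is bounded.

In this paper, we remove that restriction. We construct an algorithm that solves the whole discrete variational inequality to relative accuracy $\epsilon$ in $O(\log(2/\epsilon))$ iterations, with a constant that involves neither $H$ nor any mesh size (Theorems 1 and 3). The result covers the model problem of [10], its three dimensional version, and linear elasticity on the same domains. The meshes may be locally refined, and their sizes on the two sides of the interface may have any ratio. We require shape regularity, primal face moments, and that the nonmortar body is not the stiffer one. If the nonmortar mesh is a uniform grid, the work spent on the inequalities in an iteration is of lower order than the number of unknowns (Theorem 4).

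A change of algorithm is called for even when $H/h$ is fixed. We show in Proposition 1 that the operator of [10] has condition number at least $c/h$ under every diagonal scaling, so Theorem 1 of [10] does not hold uniformly in $H$. A related dependence on the number of subdomains across a body was found in [9] for a one-level FETI method.

Several other approaches are close to ours. Schöberl [12,13] obtained mesh independent convergence and linear complexity for a preconditioned projection method, in which the projection is computed by an inner iteration on the whole contact boundary. Two-level Schwarz methods [14,15] need only local and coarse problems, but their published bounds contain a power of $1+\log(H/h)$ in two dimensions and of $H/h$ in three. Sharp mesh dependent bounds for related multigrid methods are given in [16].

We borrow the decomposition of constraints by a partition of unity from Tai [14], the view of an additive method as a gradient step from Park [17], and generous overlap on the interface from Smith [18]. The main difference is the coarse level. No coarse function has to satisfy the fine constraints. Instead, the local corrections are coupled by a quadratic form in their resultant forces. We resolve this coupling by a master problem of Dantzig–Wolfe type [19], and prove that a single round of local proposals, with resultants in geometric progression, is enough.

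Sections 2 and 3 describe the model problem and its discretization, and Section 4 the dual problem. Two-sided bounds on the dual operator are proved in Section 5. The algorithm and its rate of convergence are the subject of Section 6. Section 7 estimates the cost of an iteration.

## 2. Model problem

Let $d\in\{2,3\}$, $\Omega^1=(0,1)^d$ and $\Omega^2=(1,2)\times(0,1)^{d-1}$. The bodies are fixed on their faces $\Gamma_u^1=\{x_1=0\}$ and $\Gamma_u^2=\{x_1=2\}$, and may come into contact on the common face $\Gamma_c=\{x_1=1\}$. For $d=2$, "face" always means edge.

Displacements have $q$ components, with $q=1$ in the scalar case and $q=d$ in elasticity. Let $\mathbf n$ be the first unit vector of $\mathbb R^q$, and put $v_n=v\cdot\mathbf n$. Let $V$ be the space of pairs $v=(v^1,v^2)$ with $v^i\in H^1(\Omega^i)^q$ and $v^i=0$ on $\Gamma_u^i$. In the two cases we set, respectively,

$$a(u,v)=\sum_{i=1}^2\rho_i\int_{\Omega^i}\nabla u^i\cdot\nabla v^i,\qquad a(u,v)=\sum_{i=1}^2\rho_i\int_{\Omega^i}\mathbb C^i\varepsilon(u^i):\varepsilon(v^i).$$

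Here $\varepsilon$ is the symmetric gradient, and the symmetric tensors $\mathbb C^i(x)$ have their eigenvalues in a fixed compact subset of $(0,\infty)$. The constants $\rho_i$ satisfy

$$1=\rho_1\le\rho_2 .$$

For a square integrable load $f$, let $\mathcal E(v)=\frac12a(v,v)-\sum_i\int_{\Omega^i}f\cdot v^i$. The problem is

$$\min\ \mathcal E(v)\quad\text{subject to}\quad v\in V,\quad v_n^1-v_n^2\le0\ \text{ on }\Gamma_c. \tag{1}$$

The problem of [10] is the case $d=2$, $q=1$, $\rho_2=1$.

## 3. A mortar discretization on unrelated meshes

Let $1/H$ be an integer. Each body is cut by hyperplanes parallel to the coordinate planes into boxes, called subdomains, with side lengths in $[c_*H,H]$. The two partitions need not match.

Each body has a conforming, shape regular mesh of simplices or boxes that resolves its subdomains. We assume neither quasi-uniformity nor any relation between the two meshes. Let $X_h^i$ be the space of continuous scalar $P_1$ or $Q_1$ functions on $\Omega^i$ that vanish on $\Gamma_u^i$, and let $V_h=(X_h^1)^q\times(X_h^2)^q$.

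The nonmortar side belongs to $\Omega^1$. The non-penetration conditions are attached to distinct nodes $x_k\in\Gamma_c$, $k\in I$, of its mesh. Let $\sigma_k$ be the union of the element faces of this mesh on $\Gamma_c$ that contain $x_k$, and let $h_k=\operatorname{diam}\sigma_k$. Let $U_k\subset\overline{\Omega^1}$ be the union of the elements containing $x_k$ and of the elements touching them. By shape regularity, these elements have size comparable to $h_k$, and the sets $U_k$ have bounded overlap. The conditions are

$$\pi_k^1v_n^1-\pi_k^2v_n^2\le0,\quad k\in I,\qquad\text{where}\quad\pi_k^iv=\int_{\Gamma_c}\psi_k^i\,v\,ds. \tag{2}$$

We use only two properties of the test functions.

* **(M1)** $\psi_k^i$ vanishes outside $\sigma_k$, has integral one, and satisfies $|\psi_k^i|\le Ch_k^{1-d}$.
* **(M2)** There are $\chi_k\in X_h^1$, vanishing outside $U_k$, with $|\chi_k|\le C$ and $\pi_l^1\chi_k=\delta_{kl}$ for $k,l\in I$.

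The basic example uses all nonmortar nodes on $\Gamma_c$, with $\psi_k^1=\psi_k^2$ the elementwise biorthogonal basis functions [11], divided by their integrals. Then (M1) and (M2) hold for all the meshes above, and $\chi_k$ is the nodal basis function.

The conditions of [10], on meshes of comparable sizes, are also covered. They use the interior nodes of the nonmortar sides, with test functions modified next to the corners, and pointwise conditions at the ends of $\Gamma_c$. A value at an end point can be written as an integral over an adjacent interval on which both traces are linear. For such a node, $\chi_k$ is a combination of two nodal basis functions.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $c_*$, the shape regularity, the bounds on $\mathbb C^i$, and the constants in (M1) and (M2). In particular, they do not depend on $\rho_2$. From (M1),

$$|\pi_k^iv|^2\le Ch_k^{1-d}\|v\|_{L^2(\sigma_k)}^2. \tag{3}$$

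Let $W\supset V_h$ be the finite element space in which all continuity between subdomains is dropped. Continuity is expressed by $B_Ew=0$. Each row $k\in E$ of $B_E$, called a gluing row, is the difference of two copies of one component at a node, again denoted by $x_k$. We choose these rows linearly independent, with $\ker B_E=V_h$.

Let $M$ replace the copies of each nodal value within one body by their mean. We extend (2) to $W$ by

$$(B_Iw)_k=\pi_k^1Mw_n^1-\pi_k^2Mw_n^2,\qquad k\in I .$$

By (M2), the matrix $B$ with blocks $B_I$ and $B_E$ has full row rank. The discrete problem is

$$\min\ \mathcal E(w)\quad\text{subject to}\quad B_Iw\le0,\quad B_Ew=0. \tag{4}$$

Its unique solution is denoted by $\bar u$. Derivatives of functions in $W$, and the $H^1$ seminorm $|\cdot|_1$, are always taken subdomain by subdomain.

## 4. The FETI–DP dual problem

Let $\widetilde W$ be any space with $V_h\subset\widetilde W\subset W$ that has the following property. Across each common face of two subdomains of the same body, every component of the jump is orthogonal to the constants if $q=1$, and to the affine functions if $q=d$. Further primal constraints, such as continuity at the corners, are allowed.

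For piecewise $H^1$ functions with these moment conditions that vanish on $\Gamma_u^i$, Brenner's Poincaré–Friedrichs and Korn inequalities [20,21] hold with constants depending only on the domain and the shape regularity of the partition. Thus

$$c\sum_i\rho_i\big(|w^i|_1^2+\|w^i\|_{L^2}^2\big)\le a(w,w)\le C\sum_i\rho_i|w^i|_1^2,\qquad w\in\widetilde W. \tag{5}$$

Let $u(\lambda)$ minimize $\mathcal E(w)+\lambda^TBw$ over $\widetilde W$. Then $Bu(\lambda)=b-F\lambda$, where $b=Bu(0)$ and the symmetric positive semidefinite FETI–DP operator $F$ satisfies

$$\|\lambda\|_F^2=\lambda^TF\lambda=\sup_{w\in\widetilde W}\frac{(\lambda^TBw)^2}{a(w,w)}. \tag{6}$$

The dual of (4) is

$$\min_{\lambda_I\ge0}\Theta(\lambda),\qquad\Theta(\lambda)=\tfrac12\lambda^TF\lambda-\lambda^Tb. \tag{7}$$

We call $\lambda$ feasible if $\lambda_I\ge0$. By duality for convex quadratic programs, (7) has a solution $\bar\lambda$, with $u(\bar\lambda)=\bar u$ and $\Theta(\bar\lambda)=\mathcal E(u(0))-\mathcal E(\bar u)$. For feasible $\lambda$, the optimality of $\bar\lambda$ gives

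$$a\big(u(\lambda)-\bar u,u(\lambda)-\bar u\big)=\|\lambda-\bar\lambda\|_F^2\le2\big(\Theta(\lambda)-\Theta(\bar\lambda)\big). \tag{8}$$

The matrix defined by formula (11) of [10], which we call $F_0$, arises by block elimination when only the crosspoints, including those on $\Gamma_c$, are primal. Up to a scaling of the constraints, it is given by (6) with that space in place of $\widetilde W$ and without gluing rows at the crosspoints. No scaling makes it well conditioned.

**Proposition 1.** *Consider the setting of [10], with uniform meshes of sizes comparable to $h$ and at least two elements on each nonmortar side. For every positive diagonal matrix $D$,*

$$\kappa(DF_0D)\ge c/h .$$

**Proof.** Group consecutive contact rows into disjoint pairs, leaving out at most one row. There are at least $c/h$ pairs. Let $\mu^+$ have the entries $(1,1)$ and $\mu^-$ the entries $(1,-1)$ on each pair, all other entries being zero. The function $w=(x_1,0)$ has energy one and $(B_Iw)_k=1$ for all $k$. Hence $\|\mu^+\|_{F_0}\ge c/h$.

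If $w$ is continuous at the crosspoints, both of its traces on $\Gamma_c$ are continuous. For a pair $(k,l)$, the functional $\pi_k^i-\pi_l^i$ annihilates constants and is supported in an interval of length $O(h)$. By (M1) and an inverse inequality,

$$|(\mu^-)^TBw|\le C\sum_i\int_{\Gamma_c}|\partial_2w^i|\,ds\le Ch^{-1/2}a(w,w)^{1/2}.$$

Thus $\|\mu^-\|_{F_0}^2\le C/h$. The vectors $D^{-1}\mu^\pm$ have the same Euclidean norm, and comparing their Rayleigh quotients proves the claim. $\square$

For fixed $H/h$ and $H\to0$, this contradicts Theorem 1 of [10]. The lower bound in inequality (12) of that paper fails for $w=(x_1,0)$. Since a contact force deforms the whole body, the resultant forces need a coarse problem of their own.

## 5. Two-sided bounds on $F$

For a union $G$ of elements, put $\|v\|_{H,G}^2=|v|_{1,G}^2+H^{-2}\|v\|_{L^2(G)}^2$. We omit $G$ when it is a whole body. Let $\widehat K$ be the matrix of

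$$\|w\|_{\widehat K}^2=\sum_i\rho_i\|w^i\|_H^2,\qquad w\in W.$$

It is positive definite and has one diagonal block for each subdomain. The matrix $\widehat F=B\widehat K^{-1}B^T$ is positive definite, and

$$\|\lambda\|_{\widehat F}=\sup_{w\in W}\frac{\lambda^TBw}{\|w\|_{\widehat K}}. \tag{9}$$

Cover $[0,2]\times[0,1]^{d-1}$ by an auxiliary uniform grid of spacing $H$, with vertices $z_j$, $j\in J$, and multilinear hat functions $\theta_j$. Let $J_c$ index the vertices on $\Gamma_c$, and let $P=|J_c|\le CH^{1-d}$. The matrices

$$D_j=\operatorname{diag}\big(\theta_j(x_k)\big)_{k\in I\cup E}$$

are nonnegative and sum to the identity.

Let $N_j$ be the set of rows with $\theta_j(x_k)>0$. For $j\in J_c$, we may add to $N_j$ all gluing rows with $|x_k-z_j|_\infty<4H$. These *enlarged sets* are needed only in Section 7, and Sections 5 and 6 apply to both choices. Let $\Lambda_j$ be the space of multipliers supported in $N_j$. Contact rows occur in $N_j$ only if $j\in J_c$.

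The *patch* $\omega_j^i$ is the union of the subdomains of $\Omega^i$ whose closures meet the cube $|x-z_j|_\infty\le4H$. It is empty or a box made of boundedly many subdomains, and the patches have bounded overlap. A contact row in $N_j$ involves only nodes with $|x-z_j|_\infty\le3H$. Hence all rows in $N_j$ involve only subdomains in $\omega_j^1\cup\omega_j^2$.

The *resultant* of a multiplier $s$ is $R(s)=\sum_{k\in I}s_k$. Let $X_H$ be the space of continuous piecewise multilinear functions on the auxiliary grid in $\Omega^1$ that vanish on $\Gamma_u^1$. Define a matrix $A$ of order $P$ by

$$\|t\|_A=\sup_{v\in X_H}\frac{\sum_{j\in J_c}t_jv(z_j)}{|v|_1}. \tag{10}$$

Thus $A$ is a principal submatrix of the inverse of a coarse Laplacian. For a family $\mathbf s=(s_j)_{j\in J}$ with $s_j\in\Lambda_j$, we write $R(\mathbf s)=(R(s_j))_{j\in J_c}$ and

$$|||\mathbf s|||^2=\sum_{j\in J}\|s_j\|_{\widehat F}^2+\|R(\mathbf s)\|_A^2. \tag{11}$$

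The splitting by the matrices $D_j$ preserves signs. The next lemma says that it is also stable.

**Lemma 1.** *For every multiplier $e$,*

$$\sum_{j\in J}\|D_je\|_{\widehat F}^2\le C\|e\|_{\widehat F}^2, \tag{12}$$

$$\big\|\big(R(D_je)\big)_{j\in J_c}\big\|_A\le C\|e\|_F. \tag{13}$$

We postpone the proof and first derive the estimate on which the algorithm rests.

**Theorem 1.** *Under the assumptions of Sections 2–4, there are constants $C_0,C_1\ge1$, independent of $H$, the mesh sizes and $\rho_2$, with the following properties.*

*(i) For every family $\mathbf s$ with $s_j\in\Lambda_j$,*

$$\Big\|\sum_js_j\Big\|_F^2\le C_1|||\mathbf s|||^2. \tag{14}$$

*(ii) For every multiplier $e$ there is a multiplier $\nu$, with $\nu_I=0$ and $\nu^TBw=0$ for all $w\in\widetilde W$, such that $s_j=D_j(e+\nu)$ satisfies*

$$|||\mathbf s|||^2\le C_0\|e\|_F^2. \tag{15}$$

**Proof.** (i) Let $w\in\widetilde W$. Let $c_j^i\in\mathbb R^q$ be zero if $\omega_j^i$ is empty or touches $\Gamma_u^i$, and the mean of $w^i$ over $\omega_j^i$ otherwise.

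On a subdomain, the mean of $w^i$ and its mean over a face differ by at most $CH^{1-d/2}$ times its $H^1$ seminorm there. Face means agree between neighbors and vanish on $\Gamma_u^i$. Passing through the faces of a patch, and using Poincaré's inequality on each subdomain, we obtain

$$\|w^i-c_j^i\|_{H,\omega_j^i}\le C|w^i|_{1,\omega_j^i}. \tag{16}$$

Let $w_j\in W$ equal $w^i-c_j^i$ on $\omega_j^i$, $i=1,2$, and zero elsewhere. The gluing rows annihilate constants and $\pi_k^i1=1$, so

$$\sum_js_j^TBw=\sum_js_j^TBw_j+\sum_{j\in J_c}R(s_j)\,(c_j^1-c_j^2)_n .$$

By (9), (16), bounded overlap and (5), the first sum on the right is at most $C(\sum_j\|s_j\|_{\widehat F}^2)^{1/2}a(w,w)^{1/2}$ in modulus.

For the second sum, let $v^i$ be the piecewise multilinear function on the auxiliary grid in $\Omega^i$ with $v^i(z_j)=(c_j^i)_n$. It vanishes on $\Gamma_u^i$. If $z_j$ and $z_l$ are vertices of one cell in $\Omega^i$, their patches share a subdomain, and (16) gives

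$$H^{d-2}|c_j^i-c_l^i|^2\le C\big(|w^i|_{1,\omega_j^i}^2+|w^i|_{1,\omega_l^i}^2\big).$$

Summing, we find $|v^i|_1\le C|w^i|_1$. Subtract from $v^1$ the reflection of $v^2$ in $\Gamma_c$, and use the result in (10). Since $\rho_i\ge1$, the second sum is at most $C\|R(\mathbf s)\|_A\,a(w,w)^{1/2}$ in modulus. Now (14) follows from (6).

(ii) By (5) and (6), $|e^TBw|\le C\|e\|_F\|w\|_{\widehat K}$ for $w\in\widetilde W$. Extend this functional from $\widetilde W$ to $W$ with the same bound. The difference between the extension and $w\mapsto e^TBw$ vanishes on $\widetilde W\supset\ker B_E$. It therefore has the form $w\mapsto\nu^TBw$ with $\nu_I=0$. By (9),

$$\|e+\nu\|_{\widehat F}\le C\|e\|_F .$$

Apply (12) to $e+\nu$. The resultants do not depend on $\nu$, so (13) completes the proof. $\square$

Multiplication by $\theta_j$ does not commute with the mortar conditions. The following lemma lets us correct the defect on the nonmortar side, whatever the other mesh is.

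**Lemma 2.** *Let $r\in H^1(\Omega^1)$ vanish on $\Gamma_u^1$, let $i\in\{1,2\}$, and let $\xi_k\in\mathbb R$, $k\in I$. There is $\phi\in X_h^1$ such that $\pi_k^1\phi=\pi_k^ir+\xi_k$ for all $k\in I$, and*

$$\|\phi-r\|_H^2\le C\Big(|r|_1^2+\sum_{k\in I}h_k^{d-2}\xi_k^2\Big). \tag{17}$$

**Proof.** Let $r_h\in X_h^1$ be the Scott–Zhang interpolant [22] of $r$. With $h_T$ the diameter of the element $T$, it satisfies

$$\sum_T\big(h_T^{-2}\|r-r_h\|_{L^2(T)}^2+|r-r_h|_{1,T}^2\big)\le C|r|_1^2 .$$

Put $p_k=\pi_k^ir-\pi_k^1r_h=\pi_k^i(r-r_h)+(\pi_k^i-\pi_k^1)r_h$. We estimate the first term by (3) and the scaled trace inequality. By (M1), the second is bounded by a multiple of the oscillation of $r_h$ on $\sigma_k$, to which an inverse inequality applies. Hence

$$h_k^{d-2}p_k^2\le C\big(h_k^{-2}\|r-r_h\|_{L^2(U_k)}^2+|r-r_h|_{1,U_k}^2+|r_h|_{1,U_k}^2\big),$$

and $\sum_kh_k^{d-2}p_k^2\le C|r|_1^2$.

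The function $\phi=r_h+\sum_k(p_k+\xi_k)\chi_k$ has the required moments. Since $h_T\le CH$, we have $\|r-r_h\|_H\le C|r|_1$ and $\|\chi_k\|_H^2\le Ch_k^{d-2}$. The bounded overlap of the $U_k$ gives (17). $\square$

**Proof of Lemma 1.** Let $I_h$ denote nodal interpolation on each subdomain. Let $\theta$ be Lipschitz with $0\le\theta\le1$ and $|\nabla\theta|\le C/H$, and let $v$ be a finite element function on an element $T$. The difference $\theta v-I_h(\theta v)$ does not change when a constant is subtracted from $\theta$, and $\theta$ varies by at most $Ch_T/H$ on $T$. Inverse inequalities therefore give

$$h_T^{-1}\|\theta v-I_h(\theta v)\|_{L^2(T)}+|\theta v-I_h(\theta v)|_{1,T}\le CH^{-1}\|v\|_{L^2(T)}.$$

In particular,

$$\|\theta v-I_h(\theta v)\|_{H,T}+\|I_h(\theta v)\|_{H,T}\le C\|v\|_{H,T}. \tag{18}$$

To prove (12), set $w_j=\widehat K^{-1}B^TD_je$. Then

$$\Sigma:=\sum_j\|D_je\|_{\widehat F}^2=\sum_j\|w_j\|_{\widehat K}^2=e^T\sum_jD_jBw_j .$$

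It suffices to find $w\in W$ with

$$Bw=\sum_jD_jBw_j,\qquad\|w\|_{\widehat K}^2\le C\Sigma, \tag{19}$$

because (9) then yields $\Sigma\le C\|e\|_{\widehat F}\,\Sigma^{1/2}$.

Start from $\hat w=\sum_jI_h(\theta_jw_j)$. Only boundedly many $\theta_j$ are nonzero on any element, so (18) gives $\|\hat w\|_{\widehat K}^2\le C\Sigma$. Each gluing row involves a single node, so $\hat w$ satisfies the gluing rows of (19).

For the contact rows, put $v_j^i=M(w_j^i)_n\in X_h^i$ and

$$r^i=\sum_j\big(\theta_jv_j^i-I_h(\theta_jv_j^i)\big),\qquad\xi_k^i=\sum_j\pi_k^i\big((\theta_j(x_k)-\theta_j)v_j^i\big).$$

The function $r^i$ belongs to $H^1(\Omega^i)$ and vanishes on $\Gamma_u^i$. Since $MI_h(\theta_j\,\cdot)=I_h(\theta_jM\,\cdot)$,

$$\Big(\sum_jD_jBw_j-B\hat w\Big)_k=(\pi_k^1r^1+\xi_k^1)-(\pi_k^2r^2+\xi_k^2),\qquad k\in I. \tag{20}$$

Elements that share a node have comparable sizes, so $M$ is bounded in $L^2(\Omega^i)$. It is also bounded in $L^2(\Gamma_c)$, since a subdomain containing a node on $\Gamma_c$ has an element face on $\Gamma_c$ at that node. The estimate preceding (18) has only an $L^2$ norm on its right side, and so

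$$\|r^i\|_H^2\le CH^{-2}\sum_j\|v_j^i\|_{L^2(\Omega^i)}^2\le C\sum_j\|w_j^i\|_H^2 .$$

The sum defining $\xi_k^i$ has boundedly many nonzero terms, and $|\theta_j(x_k)-\theta_j|\le Ch_k/H$ on $\sigma_k$. By (3) and the scaled trace inequality on the subdomains,

$$\sum_kh_k^{d-2}(\xi_k^i)^2\le C\sum_{j,k}\frac{h_k}{H^2}\|v_j^i\|_{L^2(\sigma_k)}^2\le\frac CH\sum_j\|w_j^i\|_{L^2(\Gamma_c)}^2\le C\sum_j\|w_j^i\|_H^2 .$$

Apply Lemma 2 to $r^1$ and to the reflection of $r^2$ in $\Gamma_c$. We obtain $\phi^1,\phi^2\in X_h^1$ with $\pi_k^1\phi^i=\pi_k^ir^i+\xi_k^i$. Since $1=\rho_1\le\rho_2$, they satisfy $\rho_1\|\phi^i\|_H^2\le C\Sigma$. These functions are continuous and do not affect the gluing rows. By (20),

$$w=\hat w+\big((\phi^1-\phi^2)\mathbf n,\,0\big)$$

satisfies (19). This proves (12).

To prove (13), let $v\in X_H$. Then

$$\sum_{j\in J_c}v(z_j)R(D_je)=\sum_{k\in I}e_kv(x_k).$$

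Put $\xi_k=v(x_k)-\pi_k^1v$, so that $|\xi_k|\le Ch_k\sup_{\sigma_k}|\nabla v|$. For a cell of the auxiliary grid, the sum of $h_k^d$ over the $\sigma_k$ that meet the cell is at most $CH^d$. An inverse inequality on the cells thus gives $\sum_kh_k^{d-2}\xi_k^2\le C|v|_1^2$.

Lemma 2, with $r=v$ and $i=1$, provides $\phi\in X_h^1$ with $\pi_k^1\phi=v(x_k)$ and $|\phi|_1\le C|v|_1$. For $w=(\phi\mathbf n,0)\in V_h$, we get from (6)

$$\sum_{k\in I}e_kv(x_k)=e^TBw\le C\|e\|_F|v|_1 .$$

Now (13) follows from (10). $\square$

We also record three elementary bounds:

$$\lambda_{\min}(A)\ge cH^{2-d},\qquad\lambda_{\max}(A)\le CH^{1-d},\qquad R(s)^2\le CH^{d-2}\|s\|_{\widehat F}^2\quad(s\in\Lambda_j). \tag{21}$$

For the first, take $v=\sum_{j\in J_c}t_j\theta_j$ in (10). The second follows from

$$\sum_{j\in J_c}v(z_j)^2\le CH^{1-d}\|v\|_{L^2(\Gamma_c)}^2\le CH^{1-d}|v|_1^2 .$$

For the third, use in (9) the function equal to $x_1\mathbf n$ on $\omega_j^1$ and zero elsewhere.

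## 6. Solution of the bound constrained problem and numerical scalability

Let $\lambda$ be feasible and let $g=F\lambda-b$. We introduce the closed convex sets

$$\mathcal C_j=\{s\in\Lambda_j:\ s_k\ge-\theta_j(x_k)\lambda_k\ \text{ for }k\in I\}.$$

They contain zero, and $\lambda+\sum_js_j$ is feasible whenever $s_j\in\mathcal C_j$ for all $j$. The decrease of $\Theta$ is modeled by

$$Q_j(s)=-g^Ts-\tfrac12\|s\|_{\widehat F}^2,\qquad Q(\mathbf s)=\sum_jQ_j(s_j)-\tfrac12\|R(\mathbf s)\|_A^2 .$$

Thus $Q(\mathbf s)=-g^T\sum_js_j-\frac12|||\mathbf s|||^2$. Let $\gamma\ge0$ be the maximum of $Q$ over $\prod_j\mathcal C_j$. By concavity,

$$Q_j(\alpha s)\ge\alpha Q_j(s),\qquad0\le\alpha\le1. \tag{22}$$

The local problems are coupled in $Q$ only through one number for each $j\in J_c$. The algorithm first estimates the scale of these numbers. It then solves the local problems for a short list of prescribed resultants, and lets a coarse problem combine the results. To solve a maximization problem *within* a tolerance means to find a feasible point whose value falls short of the maximum by at most that tolerance.

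**Algorithm 1.** Given a feasible $\lambda=\lambda^m$, compute $\lambda^{m+1}$ as follows.

(i) *Uncoupled step.* For $j\notin J_c$, let $s_j^\circ$ maximize $Q_j$ over $\mathcal C_j=\Lambda_j$, which is a linear problem. For $j\in J_c$, find $s_j^\circ\in\mathcal C_j$ with $Q_j(s_j^\circ)\ge\frac12\max_{\mathcal C_j}Q_j$. Put $\gamma^\circ=\sum_jQ_j(s_j^\circ)$. If $\gamma^\circ=0$, return $\lambda^{m+1}=\lambda$. Otherwise set

$$\delta=\frac{(\gamma^\circ)^2}{2\big(\gamma^\circ+\|R(\mathbf s^\circ)\|_A^2\big)},\qquad\tau=\Big(\frac{\delta}{4P\lambda_{\max}(A)}\Big)^{1/2},$$

and let $L$ be the least integer with $4^L\tau^2\lambda_{\min}(A)\ge4\gamma^\circ$. Note that $L\ge1$.

(ii) *Local proposals.* Let $Y$ run through the interval $[-\tau,\tau]$ and the one-point sets $\{2^l\tau\}$ and $\{-2^l\tau\}$, $0\le l<L$. For each $j\in J_c$, solve

$$\max\{Q_j(s):\ s\in\mathcal C_j,\ R(s)\in Y\} \tag{23}$$

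within $\delta/(16P)$, omitting the infeasible problems. Call the result $s_{jY}$.

(iii) *Coarse step.* Solve within $\delta/16$ the problem

$$\max\ \sum_{j\in J_c}\sum_Y\alpha_{jY}Q_j(s_{jY})-\tfrac12\|t\|_A^2,\qquad t_j=\sum_Y\alpha_{jY}R(s_{jY}), \tag{24}$$

subject to $\alpha_{jY}\ge0$ and $\sum_Y\alpha_{jY}\le1$. Put $s_j=\sum_Y\alpha_{jY}s_{jY}$ for $j\in J_c$, and $s_j=s_j^\circ$ for $j\notin J_c$.

(iv) *Line search.* Let $\lambda^{m+1}$ minimize $\Theta$ on the segment from $\lambda$ to $\lambda+\sum_js_j$.

The problems within step (i) are independent of one another, as are those within step (ii). A single product with $F$ serves for the line search and for the update of $g$. The constants $C_0$ and $C_1$ need not be known.

**Theorem 2.** *If $\gamma^\circ=0$, then $\gamma=0$. Otherwise, the family $\mathbf s$ produced in step (iii) belongs to $\prod_j\mathcal C_j$, and*

$$Q(\mathbf s)\ge\frac\gamma8,\qquad\delta\ge cH\gamma^\circ,\qquad L\le\frac{d+1}2\log_2\frac1H+C. \tag{25}$$

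**Proof.** We have $\gamma\le\sum_j\max_{\mathcal C_j}Q_j\le2\gamma^\circ$, which proves the first assertion.

Let $\gamma^\circ>0$, $\beta=\|R(\mathbf s^\circ)\|_A^2$ and $\alpha=\gamma^\circ/(\gamma^\circ+\beta)$. By (22),

$$\gamma\ge Q(\alpha\mathbf s^\circ)\ge\alpha\gamma^\circ-\tfrac12\alpha^2\beta\ge\tfrac12\alpha\gamma^\circ=\delta .$$

Let $\mathbf s^*$ maximize $Q$ over $\prod_j\mathcal C_j$, and put $t^*=R(\mathbf s^*)$. Strong concavity and the feasibility of zero give $|||\mathbf s^*|||^2\le2\gamma\le4\gamma^\circ$. By the choice of $L$, it follows that $|t_j^*|\le2^L\tau$.

For each $j\in J_c$ we choose one nonzero weight in (24).

* If $|t_j^*|\le\tau$, take $Y=[-\tau,\tau]$ and $\alpha_{jY}=\frac12$. The point $s_j^*$ is feasible in (23).
* Otherwise $2^l\tau<|t_j^*|\le2^{l+1}\tau$ for some $0\le l<L$. Take $Y=\{2^l\tau\operatorname{sign}t_j^*\}$ and $\alpha_{jY}=|t_j^*|/(2^{l+1}\tau)\in(\frac12,1]$. The point $s_j^*/(2\alpha_{jY})$ is feasible in (23). By (22), its value is at least $Q_j(s_j^*)/(2\alpha_{jY})$. Here $t_j=t_j^*/2$ exactly.

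In both cases,

$$\alpha_{jY}Q_j(s_{jY})\ge\tfrac12Q_j(s_j^*)-\frac{\delta}{16P},\qquad|t_j-\tfrac12t_j^*|\le\tau .$$

The second inequality implies

$$\tfrac12\|t\|_A^2\le\tfrac14\|t^*\|_A^2+\lambda_{\max}(A)P\tau^2=\tfrac14\|t^*\|_A^2+\frac\delta4 .$$

For $j\notin J_c$, we have $Q_j(s_j^\circ)\ge\max\{0,Q_j(s_j^*)\}\ge\frac12Q_j(s_j^*)$.

For the weights actually computed in step (iii), concavity and $Q_j(0)=0$ give $Q_j(s_j)\ge\sum_Y\alpha_{jY}Q_j(s_{jY})$, and convexity gives $s_j\in\mathcal C_j$. Comparing these weights with those chosen above, we find

$$Q(\mathbf s)\ge\tfrac12\sum_jQ_j(s_j^*)-\tfrac14\|t^*\|_A^2-\frac\delta4-\frac\delta{16}-\frac\delta{16}=\frac\gamma2-\frac{3\delta}8\ge\frac\gamma8 .$$

It remains to bound $\delta$ and $L$. By strong concavity, both $0$ and $s_j^\circ$ lie within $\widehat F$-distance $(2\max_{\mathcal C_j}Q_j)^{1/2}$ of the maximizer of $Q_j$ over $\mathcal C_j$. Hence $\|s_j^\circ\|_{\widehat F}^2\le16Q_j(s_j^\circ)$. From (21) we get $\beta\le CH^{-1}\gamma^\circ$, and so $\delta\ge cH\gamma^\circ$. Finally, by the minimality of $L$ and (21),

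$$4^{L-1}<16P\,\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}\,\frac{\gamma^\circ}\delta\le CH^{-(d+1)}.\qquad\square$$

We can now prove the main result.

**Theorem 3.** *Let the assumptions of Sections 2–4 hold, and let $\eta=1-1/(8C_0C_1)$. This number is less than one and is independent of $H$, of the mesh sizes in both bodies, of $\rho_2$, and of $f$. For every feasible $\lambda^0$, the iterates of Algorithm 1 are feasible and satisfy*

$$\Theta(\lambda^{m+1})-\Theta(\bar\lambda)\le\eta\big(\Theta(\lambda^m)-\Theta(\bar\lambda)\big),\qquad m\ge0. \tag{26}$$

*If $\lambda^0=0$, the displacements $u_m=u(\lambda^m)\in\widetilde W$ satisfy*

$$a(u_m-\bar u,u_m-\bar u)\le\eta^m a(u_0,u_0)\le C\eta^m\|f\|_{L^2}^2. \tag{27}$$

**Proof.** Let $\lambda=\lambda^m$, $e=\bar\lambda-\lambda$, and

$$\Delta=\Theta(\lambda)-\Theta(\bar\lambda)=-g^Te-\tfrac12\|e\|_F^2 .$$

Take $\nu$ from Theorem 1(ii), and put $e_j=D_j(e+\nu)$. For $k\in I$,

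$$(e_j)_k=\theta_j(x_k)(\bar\lambda_k-\lambda_k)\ge-\theta_j(x_k)\lambda_k .$$

Thus $e_j\in\mathcal C_j$, and also $e_j/C_0\in\mathcal C_j$. Moreover, $g^T\nu=-\nu^TBu(\lambda)=0$. Evaluating $Q$ at $(e_j/C_0)_j$ and using (15), we obtain

$$\gamma\ge\frac1{C_0}\Big(-g^Te-\tfrac12\|e\|_F^2\Big)=\frac\Delta{C_0}.$$

If $\gamma^\circ=0$, Theorem 2 now gives $\Delta=0$, and (26) holds. Otherwise let $s=\sum_js_j$. The whole segment in step (iv) is feasible, and it contains $\lambda+s/C_1$. By (14) and Theorem 2,

$$\Theta(\lambda)-\Theta(\lambda^{m+1})\ge-\frac{g^Ts}{C_1}-\frac{\|s\|_F^2}{2C_1^2}\ge\frac{Q(\mathbf s)}{C_1}\ge\frac\Delta{8C_0C_1}.$$

This is (26).

If $\lambda^0=0$, then $\mathcal E(\bar u)\le\mathcal E(0)=0$ implies

$$\Theta(0)-\Theta(\bar\lambda)=\mathcal E(\bar u)-\mathcal E(u_0)\le\tfrac12a(u_0,u_0).$$

Together with (8), this proves the first inequality in (27). The second follows from (5). $\square$

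Neither strict complementarity nor regularity of the contact set is required. The proof also shows that $\Delta/(8C_0)\le Q(\mathbf s)\le C_1\Delta$, so the computed number $Q(\mathbf s)$ provides a stopping criterion.

## 7. Cost of an iteration

By Theorem 2, an iteration involves $O(H^{1-d}\log(2/H))$ local problems with inequalities, and (24) has at most as many unknowns. For small $H$, this is less than the number of subdomains. We now show that, for a uniform nonmortar grid, these problems are also cheap when $H/h$ is large.

For $j\in J_c$, split $s\in\Lambda_j$ into its contact part $y$ and its gluing part $s_E$. Partition the submatrix of $\widehat F$ on $N_j$ accordingly. With $p=s_E+\widehat F_{EE}^{-1}\widehat F_{EI}\,y$,

$$\|s\|_{\widehat F}^2=p^T\widehat F_{EE}\,p+y^TS_jy, \tag{28}$$

where $S_j$ is the Schur complement. The function $Q_j$ separates in $p$ and $y$, and all constraints involve $y$ only. Thus the optimal $p$ is computed once for all proposals, and $s_E$ is recovered only after step (iii). A solve with $\widehat F_{EE}$ is a sparse linear problem on the patch.

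We may replace $S_j$ in (28) by any uniformly spectrally equivalent matrix. This changes only the constants in Theorem 1 and in (21), so Theorems 2 and 3 remain valid.

**Theorem 4.** *In addition to the assumptions of Sections 2–4, let $\Omega^1$ carry a uniform mesh of squares or cubes of side $h$, and let the enlarged sets $N_j$ be used. The $S_j$ can then be replaced by uniformly spectrally equivalent matrices so that, after setup, an iteration of Algorithm 1 requires one product with $F$, a bounded number of linear solves and vector operations on each patch, and*

$$O\big(h^{1/2-d}\log^3(2/h)\big)$$

*further arithmetic operations.*

For comparison, $\Omega^1$ has more than $h^{-d}$ nodes.

**Proof.** Define $\widetilde S_j$ by

$$y^T\widetilde S_jy=\sup_v\frac{\big(\sum_{k\in N_j\cap I}y_k\pi_k^1v\big)^2}{\|v\|_{H,\omega_j^1}^2},$$

where $v$ runs through the restrictions of $X_h^1$ to $\omega_j^1$. By duality, $y^TS_jy$ is the supremum of $(y^TB_Iw)^2/\|w\|_{\widehat K}^2$ over those $w\in W$ on which the gluing rows in $N_j$ vanish.

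Let $\zeta$ be a cutoff function, admissible in (18), that equals one for $|x-z_j|_\infty\le3H$ and zero for $|x-z_j|_\infty\ge4H$. For $v$ as above, $I_h(\zeta v)$ extends by zero to an element of $X_h^1$ with the same moments for $k\in N_j\cap I$. By (18), $\widetilde S_j\le CS_j$.

Conversely, for $w$ as above, $v^i=I_h(\zeta w_n^i)$ belongs to $X_h^i$, and $(B_Iw)_k=\pi_k^1v^1-\pi_k^2v^2$ for $k\in N_j\cap I$. Lemma 2, applied to the reflection of $v^2$, gives $\phi\in X_h^1$ with $\pi_k^1\phi=\pi_k^2v^2$ and $\|\phi\|_H\le C\|v^2\|_H$. Taking $v=v^1-\phi$ shows that $S_j\le C\widetilde S_j$.

Put $n=H/h$. The choice $v=\sum_ky_k\chi_k$ gives the first of the following bounds, and (3) with the trace inequality gives the second:

$$\lambda_{\min}(\widetilde S_j)\ge ch^{2-d},\qquad\|\widetilde S_j\|\le CHh^{1-d}. \tag{29}$$

Hence $\kappa(\widetilde S_j)\le Cn$.

We can write $\widetilde S_j=\Pi G\Pi^T$. Here $\Pi$ is the sparse matrix of the functionals $\pi_k^1$, and $G$ is the block on $\Gamma_c$ of the inverse of the matrix of $\|\cdot\|_{H,\omega_j^1}^2$. On a uniform grid in a box, the tangential cosine transform reduces $G$ to a diagonal matrix, which is computed during setup. A product with $\widetilde S_j$ thus costs $O(n^{d-1}\log(2n))$ operations. The Euclidean projection onto the constraints on $y$ in (23) can be found by sorting at the same cost.

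We use two standard facts [23, Theorems 10.21 and 10.42]. Consider the minimization of a quadratic with positive definite Hessian $S$ plus a proper closed convex function, with solution $y^*$.

* One proximal gradient step from zero leaves an error in the objective of at most $\frac12\|S\|\,|y^*|^2$.
* Starting from a feasible point, $l$ steps of the accelerated proximal gradient method multiply this error by at most $2(1-\kappa(S)^{-1/2})^l$.

Step (i), started from zero, therefore needs $O(n^{1/2})$ inner steps.

For step (ii) we must bound the solution of (23). We may assume that $N_j\cap I\ne\emptyset$. Let $y(t)$ be the contact part of the maximizer with prescribed resultant $t$. As the solution of a strictly convex parametric quadratic program, it is continuous and piecewise affine on its interval of definition.

On a piece with a fixed set of inactive bounds, differentiate the optimality conditions. The derivative $y'$ is supported in that set, its entries sum to one, and $\widetilde S_jy'$ is constant on that set. Hence $y'$ has the least $\widetilde S_j$-norm among vectors with this support and sum. Comparison with a coordinate vector gives $\|y'\|_{\widetilde S_j}^2\le\|\widetilde S_j\|$.

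The maximizer without a prescribed resultant is $y(t^\circ)$ for some $t^\circ$, and strong concavity gives $\|y(t^\circ)\|_{\widetilde S_j}^2\le4\gamma^\circ$. By (21) and the minimality of $L$, the square of $t^\circ$ and of every resultant allowed in (23) is at most $CH^{d-2}\gamma^\circ$. With (29), the solution $y^*$ of (23) thus satisfies

$$\|y^*\|_{\widetilde S_j}^2\le Cn^{d-1}\gamma^\circ .$$

After one proximal gradient step, the error is at most $Cn^d\gamma^\circ$. By (25), the tolerance is $\delta/(16P)\ge cH^d\gamma^\circ$. The ratio is $O(h^{-d})$, so $O(n^{1/2}\log(2/h))$ inner steps suffice. Summing over the $O(PL)$ local problems, the cost of the inner iterations is

$$O\big(H^{1-d}n^{d-1/2}\log^3(2/h)\big)=O\big(H^{1/2}h^{1/2-d}\log^3(2/h)\big).$$

In (24), maximizing over the weights for fixed $t$ leaves $\sum_j\Phi_j(t_j)-\frac12\|t\|_A^2$. Here $\Phi_j$ is the upper concave envelope of the origin and the points $(R(s_{jY}),Q_j(s_{jY}))$. A proximal step costs $O(P\log(2/H))$ operations, because $\Phi_j$ has $O(L)$ pieces and $A$ can also be applied by cosine transforms.

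The error at $t=0$ is at most $\gamma\le2\gamma^\circ$, the tolerance is at least $cH\gamma^\circ$, and $\kappa(A)\le C/H$. Step (iii) therefore costs $O(H^{1/2-d}\log^2(2/H))$ operations. Since $h\le H\le1$, the theorem follows. $\square$

These results are asymptotic, and we report no numerical experiments. The patch problems are larger than the subdomain problems of the Dirichlet preconditioner, and the constants $C_0$ and $C_1$ have not been evaluated. Floating bodies, friction, and bounds uniform in coefficient jumps inside a body are not covered.
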